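\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Natural}{\mathbb{N}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{algorithm}{Algorithm}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Synchronizing discrete-time neutrally stable linear systems: a short proof via a maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Tuna's theorem on output-coupled discrete-time
linear systems. The theorem provides, for identical systems that are
neutrally stable and detectable, one feedback gain that synchronizes every
fixed network whose coupling matrix is row stochastic with positive diagonal
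and whose graph has a node reachable from all others. The proof applies a
maximum principle to an eigenvector of the closed loop. It needs neither the
spectrum of the coupling matrix, nor a decomposition of the network into
modes, nor Lyapunov theory. The dual theorem is also derived.
\end{abstract}

\section{Introduction}

Clocks, vehicles, and oscillators can often be brought into step by letting
each unit compare itself with a few neighbors. Whether this succeeds depends
on the units and on the graph, and generality in one is usually paid for in
the other. For integrators very little is required of the graph, which may
even vary with time \cite{ren05}. For richer dynamics one commonly asks that
the coupling be strong enough or symmetric.

Tuna \cite[Thm.~2]{tuna08} showed that neither demand is necessary for
identical discrete-time linear systems that are neutrally stable and
detectable. A gain computed from a single system synchronizes every fixed,
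connected, diffusively coupled network, and the common trajectory is given
explicitly. His proof passes to a rotating frame, expands the transition
matrix into products of projections, estimates these combinatorially, and
treats the decaying modes as a perturbation.

The simplest earlier proof known to us is that of Li, Duan, and Chen
\cite[Thms.~2.2, 2.3, 4.2 and Cor.~2]{li11}. They quote from \cite{ren05}
that the coupling matrix has a simple eigenvalue at $1$ and all others inside
the unit circle. They triangularize that matrix to obtain one small system
for each eigenvalue. They then stabilize each small system by a Lyapunov
identity, a transfer of observability to the closed loop, and the Lyapunov
theorem for semidefinite right-hand sides. Other approaches address
neighboring problems. LaSalle's principle is used for continuous time in
\cite{tuna08b} and for symmetric matrix weights in \cite{tuna14}. A small gain
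argument is used in \cite{zhang17} for time-varying graphs whose Laplacians
obey an additional matrix inequality.

In this note we prove Tuna's theorem, with his gain and his limit trajectory,
without any of the three stages of \cite{li11}. We take a nondecaying
eigenvector of the whole network and look at a node where its output is
largest. The Pythagorean theorem forces the neighbors of that node to have
the same output, so the maximum travels along the arcs to a root of the graph.
Subtracting the state of the root makes the maximum zero, and detectability
finishes the proof. The only stability result we use is that the powers of a
matrix decay when its eigenvalues lie inside the unit circle. In particular,
the convergence of the powers of the coupling matrix, which is an input to
\cite{tuna08} and, in spectral form, to \cite{li11}, comes out here as a
special case.

Several ingredients are borrowed. The gain and the orthogonal splitting of
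the state are from \cite{tuna08}. The norm computation behind
\eqref{eqn:sub} is a node-by-node form of \cite[Eq.~(16)]{li11}, and our error
variables are the standard ones used there. Passing a maximum along the arcs
of a graph is the classical argument for irreducibly diagonally dominant
matrices \cite{taussky49}. Applying detectability to eigenvectors is the
Hautus test, and eigenvectors of a whole array are used to study
continuous-time oscillators in \cite{tuna18}. What we add is the way these are
combined in Lemma~\ref{lem:key}.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the terminology and the
problem. Section~\ref{sec:pre} contains the one lemma we need,
Section~\ref{sec:main} the theorem, and Section~\ref{sec:dual} its dual.

\section{Notation and definitions}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm on $\Complex^{n}$, $Z^{*}$ for the
conjugate transpose of $Z$, $\otimes$ for the Kronecker product, and $\one$
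for the vector of ones. A real matrix $P$ with $P=P^{T}=P^{2}$ is an
{\em orthogonal projection}. Real matrices act on complex vectors in the
usual way.

A matrix $A\in\Real^{n\times n}$ is {\em neutrally stable} if its eigenvalues
lie in the closed unit disk and those on the unit circle have Jordan blocks of
size one. The pair $(C,\,A)$ is {\em detectable} if $A^{k}x\to0$ whenever
$CA^{k}x=0$ for all $k\in\Natural=\{0,1,\ldots\}$. By taking real and
imaginary parts, this property extends from real to complex $x$.

The graph of $\Lambda=[\lambda_{ij}]\in\Real^{p\times p}$ has nodes
$1,\ldots,p$ and an arc from $i$ to $j$ when $\lambda_{ij}>0$. A {\em root} is
a node that can be reached from every other node along arcs. As in
\cite{tuna08}, we call $\Lambda$ {\em connected} if
\begin{enumerate}
\item[(i)] its entries are nonnegative and its diagonal entries are positive;
\item[(ii)] $\Lambda\one=\one$;
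\item[(iii)] its graph has a root.
\end{enumerate}
For such $\Lambda$ we let $r\in\Real^{p}$ be any vector with
$r^{T}\Lambda=r^{T}$ and $r^{T}\one=1$.\footnote{One exists. At an index where
$v\in\Real^{p}$ is largest, $\Lambda v-v$ is nonpositive. So
$\one\notin{\rm range}(\Lambda-I_{p})$, and some $r$ orthogonal to this range
has $r^{T}\one=1$.} Sequences $x_{1}(\cdot),\ldots,x_{p}(\cdot)$
{\em synchronize to} $\bar{x}(\cdot)$ if $x_{i}(k)-\bar{x}(k)\to0$ for each
$i$.

\section{Problem statement}\label{sec:problem}

\subsection{Systems under study}
The network consists of the systems
\begin{equation}\label{eqn:system}
x_{i}^{+}=Ax_{i}+u_{i}\,,\qquad y_{i}=Cx_{i}\,,\qquad i=1,\ldots,p
\end{equation}
with $A\in\Real^{n\times n}$ and $C\in\Real^{m\times n}$, where $x_{i}^{+}$
stands for $x_{i}(k+1)$. They are coupled through a gain
$L\in\Real^{n\times m}$ by
\begin{equation}\label{eqn:u}
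u_{i}=L\sum_{j=1}^{p}\lambda_{ij}(y_{j}-y_{i})\,.
\end{equation}

\subsection{Assumptions made}
Two conditions are in force throughout.\medskip

\noindent{\bf (A1)} $A$ is neutrally stable.\\
{\bf (A2)} $(C,\,A)$ is detectable.

\subsection{Objectives}
We want to show that the gain of \cite{tuna08}, which depends on neither $p$
nor $\Lambda$, makes the solutions synchronize to
\begin{equation}\label{eqn:xbar}
\bar{x}(k):=A^{k}\sum_{j=1}^{p}r_{j}x_{j}(0)
\end{equation}
for every connected $\Lambda$ and all initial states. This trajectory is
bounded by (A1).

\section{A preliminary result}\label{sec:pre}

We begin with the eigenvector equation of a network whose units have an
orthogonal system matrix:
\begin{equation}\label{eqn:eig}
\mu\xi_{i}=Q\Big(\xi_{i}+P\sum_{j=1}^{p}\lambda_{ij}(\xi_{j}-\xi_{i})\Big)\,,
\qquad i=1,\ldots,p\,.
\end{equation}

\begin{lemma}\label{lem:key}
Let $Q$ be an orthogonal matrix, $P$ an orthogonal projection, $\Lambda$
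connected, and $\mu\in\Complex$ with $|\mu|\geq1$. If complex vectors
$\xi_{1},\ldots,\xi_{p}$ satisfy \eqref{eqn:eig}, then
$P\xi_{1}=\cdots=P\xi_{p}$.
\end{lemma}

\begin{proof}
Put $v_{i}:=P\xi_{i}$ and $w_{i}:=\sum_{j}\lambda_{ij}v_{j}$, so that
\eqref{eqn:eig} reads $\mu\xi_{i}=Q(\xi_{i}-v_{i}+w_{i})$. The vector
$\xi_{i}-v_{i}$ is orthogonal to the range of $P$, which contains $v_{i}$ and
$w_{i}$. Hence
\begin{equation}\label{eqn:sub}
|w_{i}|^{2}-|v_{i}|^{2}=|\mu\xi_{i}|^{2}-|\xi_{i}|^{2}\geq0\,.
\end{equation}
Call node $i$ {\em maximal} if $|v_{i}|\geq|v_{j}|$ for all $j$. At a maximal
node,
\[
\sum_{j}\lambda_{ij}|v_{j}-w_{i}|^{2}
=\sum_{j}\lambda_{ij}|v_{j}|^{2}-|w_{i}|^{2}
\leq|v_{i}|^{2}-|w_{i}|^{2}\leq0\,.
\]
So $v_{j}=w_{i}$ whenever $\lambda_{ij}>0$, and this includes $j=i$. Thus every
arc from a maximal node leads to a maximal node. It follows that a root $\rho$
is maximal and $w_{\rho}=v_{\rho}$, which gives $\mu\xi_{\rho}=Q\xi_{\rho}$.

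By this last equality, the vectors $\xi_{i}-\xi_{\rho}$ also satisfy
\eqref{eqn:eig}. The root is therefore maximal for them as well, that is,
$|P(\xi_{i}-\xi_{\rho})|\leq|P(\xi_{\rho}-\xi_{\rho})|=0$ for all $i$.
\end{proof}

\section{Synchronization via output feedback}\label{sec:main}

We now recall the gain of \cite{tuna08}. The following standard fact is needed
only to see that the construction can be carried out.

\begin{fact}\label{fact:R}
If $F$ is real and diagonalizable over $\Complex$ with all eigenvalues on the
unit circle, then $F^{T}RF=R$ for some real $R=R^{T}>0$.
\end{fact}

\begin{proof}
Write $ZF=DZ$ with $Z$ invertible and $D$ diagonal and unitary. Then
$F^{T}Z^{*}ZF=Z^{*}Z$, so the real part of $Z^{*}Z$ serves as $R$.
\end{proof}

\begin{algorithm}[Tuna]\label{alg:L}
Let $n_{1}$ count, with multiplicity, the eigenvalues of $A$ on the unit
circle. Take $L:=0$ if $n_{1}=0$. Otherwise proceed as follows, with all
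matrices real.\medskip

\noindent{\em Step 1:} Pick an invertible $[U\ W]$, where $U$ has $n_{1}$
columns, such that $AU=UF$ and $AW=WG$, with the eigenvalues of $F$ on the unit
circle and those of $G$ inside it.\medskip

\noindent{\em Step 2:} Pick $R$ as in Fact~\ref{fact:R}. Put $T:=UR^{-1/2}$ and
$Q:=R^{1/2}FR^{-1/2}$.\medskip

\noindent{\em Step 3:} Pick $H$ whose rows are an orthonormal basis of the row
space of $CT$. Pick $S$ so that the rows of $SCT$ are a basis of the same
space, with $S:=I_{m}$ if $CU$ has full row rank.\medskip

\noindent{\em Step 4:} Put $L:=TQH^{T}(SCTH^{T})^{-1}S$.
\end{algorithm}

The row space in Step~3 is nonzero by (A2), and the inverse in Step~4 exists
because the rows of $SCT$ and of $H$ are two bases of it. For $S=I_{m}$ we get
$L=UFR^{-1/2}H^{T}(CUR^{-1/2}H^{T})^{-1}$, the formula in \cite{tuna08}. There
$CU$ is assumed to have full row rank without loss of generality; the matrix
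$S$ makes this reduction explicit by discarding redundant outputs.

Since $F^{T}RF=R$, the matrix $Q$ is orthogonal. Also, $P:=H^{T}H$ is the
orthogonal projection onto the row space of $CT$. Thus
\begin{equation}\label{eqn:ids}
AT=TQ\,,\qquad CT=CTP\,,\qquad LCT=(LCTH^{T})H=TQP\,.
\end{equation}
We can now prove the main theorem of \cite{tuna08}.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $L$ be any gain produced by
Algorithm~\ref{alg:L}. For every $p$, every connected
$\Lambda\in\Real^{p\times p}$, and all initial states, the solutions of
\eqref{eqn:system}--\eqref{eqn:u} synchronize to the trajectory
\eqref{eqn:xbar}.
\end{theorem}

\begin{proof}
If $n_{1}=0$, then $L=0$ and $A^{k}\to0$, so the claim holds. Let $n_{1}\geq1$.
Because $r^{T}\Lambda=r^{T}$, the closed loop satisfies
$\sum_{i}r_{i}x_{i}^{+}=A\sum_{i}r_{i}x_{i}$. It therefore leaves invariant
the subspace
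\[
\E:=\Big\{(x_{1},\ldots,x_{p})\in(\Complex^{n})^{p}:\ \sum_{i}r_{i}x_{i}=0\Big\}\,.
\]
The errors $x_{i}(k)-\bar{x}(k)$ obey the same closed-loop equations and start
in $\E$. So it suffices to show that the closed loop has no eigenvector in
$\E$ with eigenvalue $|\mu|\geq1$.

Suppose that $|\mu|\geq1$ and that $(x_{1},\ldots,x_{p})\in\E$ satisfies
\begin{equation}\label{eqn:mode}
\mu x_{i}=Ax_{i}+LC\sum_{j}\lambda_{ij}(x_{j}-x_{i})\,,\qquad i=1,\ldots,p\,.
\end{equation}
Write $x_{i}=T\xi_{i}+W\eta_{i}$. The range of $L$ lies in that of $T$, so
$\mu\eta_{i}=G\eta_{i}$ and hence $\eta_{i}=0$. Substituting $x_{i}=T\xi_{i}$
in \eqref{eqn:mode}, using \eqref{eqn:ids}, and cancelling the injective matrix
$T$, we obtain \eqref{eqn:eig}. By Lemma~\ref{lem:key} the outputs
$Cx_{i}=CTP\xi_{i}$ are all equal, and their common value is
$C\sum_{j}r_{j}x_{j}=0$. Now \eqref{eqn:mode} gives $Ax_{i}=\mu x_{i}$, so
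$CA^{k}x_{i}=0$ for all $k$. By (A2) we have $\mu^{k}x_{i}\to0$, which forces
$x_{i}=0$ for every $i$.
\end{proof}

The proof shows that for each connected $\Lambda$ the errors decay
exponentially. For the scalar system $A=C=1$ the algorithm returns $L=1$, and
the theorem becomes the familiar limit $\Lambda^{k}\to\one r^{T}$. Neither this
limit nor the uniqueness or nonnegativity of $r$ was used above.

\section{Dual problem}\label{sec:dual}

In the dual setting of \cite[Thm.~3]{tuna08}, whole states are compared but
the input acts through $C^{T}$:
\begin{equation}\label{eqn:dual}
x_{i}^{+}=A^{T}x_{i}+C^{T}u_{i}\,,\qquad
u_{i}=L^{T}\sum_{j=1}^{p}\lambda_{ij}(x_{j}-x_{i})\,.
\end{equation}
Here (A2) says that $(A^{T},\,C^{T})$ is stabilizable.

\begin{theorem}\label{thm:dual}
Assume (A1) and (A2), and let $L$ be any gain produced by
Algorithm~\ref{alg:L}. For every connected $\Lambda$ and all initial states,
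the solutions of \eqref{eqn:dual} synchronize to
$(A^{T})^{k}\sum_{j}r_{j}x_{j}(0)$.
\end{theorem}

\begin{proof}
Expand $(A+sLC)^{k}=\sum_{\ell}s^{\ell}N_{k,\ell}$ in powers of a scalar $s$.
The $k$-step transition matrices of \eqref{eqn:system}--\eqref{eqn:u} and of
\eqref{eqn:dual} are, respectively,
\[
\sum_{\ell}(\Lambda-I_{p})^{\ell}\otimes N_{k,\ell}
\qquad\mbox{and}\qquad
\sum_{\ell}(\Lambda-I_{p})^{\ell}\otimes N_{k,\ell}^{T}\,.
\]
Their $(i,j)$ blocks are thus transposes of each other. By
Theorem~\ref{thm:main}, the first block differs from $r_{j}A^{k}$ by a matrix
tending to zero. Hence the second differs from $r_{j}(A^{T})^{k}$ by a matrix
tending to zero.
\end{proof}

\begin{thebibliography}{9}

\bibitem{li11}
Z.~Li, Z.~Duan, and G.~Chen.
Consensus of discrete-time linear multi-agent systems with observer-type
protocols. arXiv:1102.5599, 2011.

\bibitem{ren05}
W.~Ren and R.~W. Beard.
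Consensus seeking in multiagent systems under dynamically changing interaction
topologies. {\em IEEE Transactions on Automatic Control}, 50(5):655--661, 2005.

\bibitem{taussky49}
O.~Taussky.
A recurring theorem on determinants.
{\em American Mathematical Monthly}, 56:672--676, 1949.

\bibitem{tuna08}
S.~E. Tuna.
Synchronizing discrete-time neutrally stable linear systems via partial-state
coupling. arXiv:0801.2945, 2008.

\bibitem{tuna08b}
S.~E. Tuna.
Conditions for synchronizability in arrays of coupled linear systems.
arXiv:0811.3530, 2008.

\bibitem{tuna14}
S.~E. Tuna.
Synchronization under matrix-weighted Laplacian. arXiv:1408.1588, 2014.

\bibitem{tuna18}
S.~E. Tuna.
Synchronization of small oscillations. arXiv:1808.00322, 2018.

\bibitem{zhang17}
J.-L. Zhang, X.~Chen, and G.~Gu.
State consensus for discrete-time multi-agent systems over time-varying graphs.
arXiv:1710.03398, 2017.

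\end{thebibliography}

\end{document}
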